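\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainthm}{Theorem \ref{th:universal}}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Sharp continuity rates and universal constants\\ for logistic Gaussian random measure fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

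\begin{document}
\maketitle

\begin{abstract}
A Spatial Logistic Gaussian Process (SLGP) is a field of random densities obtained by exponentiating a Gaussian field and normalising it in the response variable. Gautier and Ginsbourger bounded the moments of four dissimilarities between the densities at two locations, under a joint H\"older condition on the kernel, with a loss in the exponent and unspecified constants. We prove a bound without loss that needs no regularity in the response variable and has absolute constants. For kernels that are stationary in space, it involves only the variance of the spatial increment, and we find the best constants for the mean squared Hellinger distance and the mean Kullback--Leibler divergence. We then determine the worst case under the original H\"older condition, up to an absolute factor and uniformly in all parameters. Finally, for each kernel of bounded variance we obtain matching upper and lower bounds, hence a necessary and sufficient condition for any prescribed rate. The main tool is an exponential inequality of Sudakov--Fernique type.

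\medskip
\noindent\textbf{Keywords:} Logistic Gaussian process; Random measures; Mean power continuity; Gaussian comparison inequalities; Covariance kernels.
\end{abstract}

\section{Introduction}

\subsection{Motivations and context}

A model for spatially indexed distributions shares information between locations because it makes nearby distributions similar. To interpret such a model, one needs to know how its parameters control this similarity. For a scalar Gaussian field, the moments of an increment can be read from the covariance kernel. We look for an equally precise description for fields of densities.

The logistic Gaussian process was introduced for density estimation by Leonard \cite{Leo} and Lenk \cite{Lenk}. Versions indexed by a covariate or a location were developed in \cite{TZG,GG}. Given a centred Gaussian Process (GP) $Z=(Z_{\x,t})_{(\x,t)\in D\times\T}$ with kernel $k$, the associated SLGP is
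\[
Y_{\x,t}=\frac{e^{Z_{\x,t}}}{\int_\T e^{Z_{\x,u}}\,d\lambda(u)} .
\]
Gautier and Ginsbourger \cite{GG} studied its spatial regularity on compact convex Euclidean domains under the following assumption.

\begin{condition}\label{con:holder}
For some $C,\alpha_1,\alpha_2>0$ and all $\x,\x',t,t'$,
\[
\E[(Z_{\x,t}-Z_{\x',t'})^2]\le C\max\big(\|\x-\x'\|_\infty^{\alpha_1},|t-t'|^{\alpha_2}\big).
\]
\end{condition}

They compare $Y_{\x,\cdot}$ with $Y_{\x',\cdot}$ through the Hellinger distance $d_H$, the total variation distance $d_{TV}$, the Kullback--Leibler divergence $KL$ and the squared log-ratio $V$. With $h=\|\x-\x'\|_\infty$, their main theorem states that for every $\gamma>0$ and every small $\delta>0$,
\begin{equation}\label{eq:GG}
\E[d_H^\gamma],\ \E[V^\gamma]\le K_{\gamma,\delta}\,h^{\gamma\alpha_1/2-\delta},
\qquad
\E[KL^\gamma],\ \E[d_{TV}^\gamma]\le K_{\gamma,\delta}\,h^{\gamma\alpha_1-\delta}.
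\end{equation}
The proof bounds the dissimilarities in terms of $\sup_t|Z_{\x,t}-Z_{\x',t}|$, following \cite[Lemma 3.1]{VZ}, and then applies Dudley's and Fernique's theorems. Both the loss $\delta$ and the need for regularity in $t$ come from this supremum. Recent work on these models concerns computation and posterior contraction \cite{Gau,PJB,KGPB}, and we know of no sharpening of \eqref{eq:GG}.

The closest estimates come from two other areas. For Bayesian inverse problems, Stuart and Teckentrup \cite[Theorem 4.11]{ST} and Lie, Sullivan and Teckentrup \cite[Theorem 3.2]{LST} bound the mean squared Hellinger error of a posterior by integrated moments of the error in its random log-likelihood. Their method avoids the supremum, but its constants involve exponential moments of the field and negative moments of its normalising constant. For spherical spin glasses, El Alaoui, Montanari and Sellke \cite[Proposition 2.11]{EMS} show that the Gibbs measure is stable in total variation when the disorder is mixed with a sufficiently small independent copy. That argument uses the special form of the perturbation. These results leave three questions open.

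\smallskip
\noindent\textbf{Question 1}: Does the spatial regularity of an SLGP depend on the size and roughness of $Z$ along $\T$?

\smallskip
\noindent\textbf{Question 2}: What are the optimal exponents and constants under Condition~\ref{con:holder}?

\smallskip
\noindent\textbf{Question 3}: For a given kernel, which rate actually holds?

\smallskip
Our answers use the variogram $\Gamma_\x(t,u)=\E[(Z_{\x,t}-Z_{\x,u})^2]$ of the slice at $\x$, and the two quantities
\[
\eps^2=\sup_{t}\E[(Z_{\x',t}-Z_{\x,t})^2],\qquad
\eta=\sup_{t,u}|\Gamma_{\x'}(t,u)-\Gamma_\x(t,u)| .
\]
Note that $\eta=0$ whenever $k$ is stationary in $\x$. Section~\ref{sec:tools} develops the Gaussian inequalities that we need. In Section~\ref{sec:cty} we deduce the following answer to Question~1, valid on an arbitrary response space.

\begin{mainthm}
For each $\DD\in\{d_H,d_{TV},\sqrt{KL},\sqrt V\}$ and all $p\ge2$,
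\[
\E\big[\DD(Y_{\x,\cdot},Y_{\x',\cdot})^p\big]^{1/p}\le 4\eps\sqrt p+\eta/4 .
\]
If $\eta=0$, then also $\E[d_H^2]\le1-e^{-\eps^2/8}$ and $\E[KL]\le\eps^2/2$.
\end{mainthm}

Theorem~\ref{th:minimax} answers Question~2. For $\T=[0,1]$ and small $h$, the worst value of $\E[\DD^p]^{1/p}$ under Condition~\ref{con:holder} is, up to an absolute factor,
\[
\Big[Ch^{\alpha_1}\Big(p+\frac{\log(1+\alpha_2C)}{\alpha_2}\Big)\Big]^{1/2}.
\]
In particular, one can take $\delta=0$ in \eqref{eq:GG} for $d_H$ and $KL$, and the exponent for $V$ improves to $\gamma\alpha_1$. The optimal exponent for $d_{TV}$ is $\gamma\alpha_1/2$, and we show by an example that the larger one in \eqref{eq:GG} does not hold. Theorem~\ref{th:twosided} answers Question~3, and Corollary~\ref{cor:as} moves the supremum over locations inside the expectation. Section~\ref{sec:app} treats usual kernels and shows that the constants $1/8$ and $1/2$ above are optimal. The longer proofs are in Appendix~\ref{app}.

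\subsection{Further notations and working assumptions}

Unless stated otherwise, $D$ is any set and $(\T,\lambda)$ is any probability space. In the setting of \cite{GG}, $\lambda$ is normalised Lebesgue measure; the normalisation affects only $V$, and by a constant factor. Random fields on $\T$ are jointly measurable in $(\omega,t)$. For such a field $U$ we write
\[
F(U)=\log\int e^{U}d\lambda,\qquad \av{\varphi}_U=\int\varphi\, e^{U-F(U)}d\lambda .
\]
We assume that $F(Z_{\x,\cdot})<\infty$ a.s.\ for each $\x$, so that the SLGP is defined. Our conventions for positive densities $f,f'$ are
\[
d_H^2=\tfrac12\!\int\!(\sqrt f-\sqrt{f'})^2d\lambda,\quad
d_{TV}=\tfrac12\!\int\!|f-f'|\,d\lambda,\quad
KL=\int\! f\log\frac f{f'}\,d\lambda,\quad
V=\int\!\Big(\log\frac f{f'}\Big)^2d\lambda .
\]
They satisfy the classical inequalities $d_{TV}\le\sqrt2\,d_H\le\sqrt{KL}$. The symbol $\DD$ denotes any of $d_H,d_{TV},\sqrt{KL},\sqrt V$, and omitted arguments are always $(Y_{\x,\cdot},Y_{\x',\cdot})$.

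We write $\|\cdot\|_p$ for the norm of $L^p(P)$, and $\nabla U=U_t-U_u$ when $t,u$ are fixed. We set
\[
\Delta_t=Z_{\x',t}-Z_{\x,t},\qquad d_{\x,\x'}(t,u)=\|\Delta_t-\Delta_u\|_2\le2\eps .
\]
For $p\ge2$ one has $\int_0^\infty py^{p-1}e^{-y^2/2}dy\le p^{p/2}$. A standard normal variable $g$ satisfies $P(|g|>y)\le e^{-y^2/2}$, so $\|g\|_p\le\sqrt p$. In the same way, on any probability space and for $b,w\ge0$,
\begin{equation}\label{eq:tail}
P(|X|>b+wy)\le2e^{-y^2/2}\ \text{ for all }y>0
\quad\Longrightarrow\quad \|X\|_p\le b+w\sqrt{2p}.
\end{equation}
By Chernoff's bound, the hypothesis of \eqref{eq:tail} holds if $\E[e^{\pm aX}]\le e^{ab+a^2w^2/2}$ for all $a\ge0$.

\section{Logistic Gaussian random measures under Gaussian perturbations}\label{sec:tools}

\subsection{A Gaussian field observed at a logistic Gaussian sample}

Draw a point from the density $e^{U-F(U)}$ and evaluate a second field $W$ there. If $W$ is correlated with $U$, the point may favour large values of $W$. We bound this effect independently of the size of $U$.

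We start with a deterministic lemma. For $b=0$ and a uniform measure on a finite set, it is a known inequality for reciprocal matrices, which underlies the harmonic consistency index of Stein and Mizzi \cite{SM}.

\begin{lemma}\label{lem:recip}
Let $\mu$ be a probability measure on $\T$, and let $q:\T^2\to(0,\infty)$ be measurable with $q(t,u)q(u,t)\ge e^{-2b}$ for all $t,u$. Set $A(t)=\int q(t,u)\,d\mu(u)\in(0,\infty]$. Then $\int A^{-1}d\mu\le e^b$.
\end{lemma}

\begin{proof}
Let $y=\min(A^{-1},n)$ and $S=\int y\,d\mu<\infty$. For every $t$ we have $\int q(t,u)y(t)^2d\mu(u)\le y(t)$. Symmetrising and using the arithmetic-geometric mean inequality,
\[
S\ge\iint\frac{q(t,u)y(t)^2+q(u,t)y(u)^2}{2}\,d\mu(t)\,d\mu(u)\ge e^{-b}S^2 .
\]
Thus $S\le e^b$, and we let $n\to\infty$.
\end{proof}

\begin{proposition}[Exponential moments at a sample]\label{prop:key}
Let $U,W$ be centred, jointly Gaussian fields on $\T$ with $F(U)<\infty$ a.s. Suppose that for all $t,u$,
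\[
\Var W_t\le w^2,\qquad \Cov(W_t-W_u,\,U_t-U_u)\le2b .
\]
Then $\E\av{e^{aW}}_U\le e^{ab+a^2w^2/2}$ for all $a\ge0$.
\end{proposition}

\begin{proof}
Replacing $W$ by $aW$, we may take $a=1$. Put
\[
c(t,u)=\Cov(W_t,U_u),\qquad q(t,u)=e^{c(t,u)-c(t,t)},\qquad d\mu=e^{U-F(U)}d\lambda,
\]
and define $A$ as in Lemma~\ref{lem:recip}.

Fix $t$. Under the probability $e^{W_t-\Var(W_t)/2}\,dP$, the field $U$ has the finite-dimensional distributions that $U+c(t,\cdot)$ has under $P$. This is the Cameron--Martin shift, used in a similar way for Gaussian multiplicative chaos \cite{Sha}. These distributions determine the law of $\int e^{U_u-U_t}d\lambda(u)\in(0,\infty]$, since this integral is the a.s.\ limit of $n^{-1}\sum_{i\le n}e^{U_{u_i}-U_t}$ for i.i.d.\ points $u_i\sim\lambda$ independent of $U$. Hence
\[
\E\big[e^{W_t}e^{U_t-F(U)}\big]
=e^{\Var(W_t)/2}\,\E\Big[\frac1{\int q(t,u)e^{U_u-U_t}d\lambda(u)}\Big]
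\le e^{w^2/2}\,\E\Big[\frac{e^{U_t-F(U)}}{A(t)}\Big].
\]
Integrating in $t$ gives $\E\av{e^W}_U\le e^{w^2/2}\,\E\int A^{-1}d\mu$. Finally,
\[
q(t,u)q(u,t)=e^{-\Cov(\nabla W,\nabla U)}\ge e^{-2b},
\]
so Lemma~\ref{lem:recip} applies to every realisation of $\mu$.
\end{proof}

\subsection{On normalising constants and interpolated densities}

For finite $\T$, Chatterjee's proof of the Sudakov--Fernique inequality \cite{Cha} shows that $|\E F(U^1)-\E F(U^0)|\le\eta/4$ when the two variograms differ by at most $\eta$. The next result extends this bound to exponential moments of the difference, for any jointly Gaussian coupling. The circular interpolation in its proof adapts the argument of Maurey and Pisier \cite{Pis}.

\begin{proposition}[Comparison of normalising constants]\label{prop:SF}
Let $U^0,U^1$ be centred, jointly Gaussian fields with variograms $\Gamma^0,\Gamma^1$ and with $F(U^0),F(U^1)<\infty$ a.s. Suppose that $\sup_t\Var(U^1_t-U^0_t)\le\eps^2$ and $|\Gamma^1-\Gamma^0|\le\eta$. Then for all $a\ge0$,
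\[
\E\exp\big\{\pm a\,[F(U^1)-F(U^0)]\big\}\le\exp\Big\{\frac{a\eta}4+\frac{\pi^2a^2\eps^2}8\Big\}.
\]
In particular, if $\eta=0$ then $F(U^1)-F(U^0)$ is integrable and centred.
\end{proposition}

\begin{proof}
By symmetry it suffices to treat the plus sign. Let $M=(U^0+U^1)/2$ and $\Delta=U^1-U^0$, and let $\Delta'$ be a copy of $\Delta$ independent of $(U^0,U^1)$. For $\theta\in[0,\pi]$ set
\[
X^\theta=M-\tfrac12\cos\theta\,\Delta+\tfrac12\sin\theta\,\Delta',\qquad
W^\theta=\partial_\theta X^\theta=\tfrac12\sin\theta\,\Delta+\tfrac12\cos\theta\,\Delta' .
\]
Then $X^0=U^0$, $X^\pi=U^1$ and $\Var W^\theta_t\le\eps^2/4$. Since $\Cov(\nabla\Delta,\nabla M)=(\Gamma^1-\Gamma^0)/2$ and $\Var\nabla\Delta'=\Var\nabla\Delta$, we get
\begin{equation}\label{eq:circle}
\Cov(\nabla W^\theta,\nabla X^\theta)=\tfrac14\sin\theta\,(\Gamma^1-\Gamma^0)\le\tfrac14\eta\sin\theta .
\end{equation}

By Cauchy--Schwarz, $F(M)<\infty$ a.s. Proposition~\ref{prop:key}, with $U=M$ and the four fields $W=\pm\Delta\pm\Delta'$, shows that $\int e^{M+|\Delta|+|\Delta'|}d\lambda<\infty$ a.s. By dominated convergence, $\theta\mapsto F(X^\theta)$ is therefore a.s.\ continuously differentiable, with derivative $\av{W^\theta}_{X^\theta}$.

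Let $G(\theta)=\av{W^\theta}_{X^\theta}-\frac18\eta\sin\theta$, so that $F(U^1)-F(U^0)=\eta/4+\int_0^\pi G(\theta)\,d\theta$. Jensen's inequality, \eqref{eq:circle} and Proposition~\ref{prop:key} give $\E e^{aG(\theta)}\le e^{a^2\eps^2/8}$ for all $a\ge0$. By Jensen's inequality again,
\[
\E\exp\Big\{a\int_0^\pi G(\theta)\,d\theta\Big\}\le\frac1\pi\int_0^\pi\E e^{\pi aG(\theta)}d\theta\le e^{\pi^2a^2\eps^2/8}.
\]
The last assertion follows by letting $a\downarrow0$ with both signs.
\end{proof}

\begin{remark}
For finite $\T$ no integrability argument is needed, and the bound with the plus sign uses only $\Gamma^1-\Gamma^0\le\eta$. Take $\lambda$ uniform, multiply both fields by $\beta$, divide $a$ by $\beta$ and let $\beta\to\infty$. This shows that $\Gamma^1\le\Gamma^0$ implies $\E e^{a(\max U^1-\max U^0)}\le e^{\pi^2a^2\eps^2/8}$. The Sudakov--Fernique inequality is the limit $a\downarrow0$.
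\end{remark}

We now return to the SLGP and join two of its slices by a segment. Write
\[
Z^s=Z_{\x,\cdot}+s\Delta,\qquad\Phi(s)=F(Z^s),\qquad Y^s=e^{Z^s-\Phi(s)},\qquad\av{\cdot}_s=\av{\cdot}_{Z^s}.
\]

\begin{lemma}[Bounds along the segment]\label{lem:segment}
Suppose that $\eps,\eta<\infty$. For $s\in[0,1]$ and $p\ge2$,
\begin{equation}\label{eq:B}
\big(\E\av{|\Delta|^p}_s\big)^{1/p}\le B:=\eta/4+\eps^2+\eps\sqrt{2p}.
\end{equation}
Moreover, almost surely,
\begin{gather}
KL\le\int_0^1\av{\Delta^2}_s\,ds,\qquad KL\le\av{|\Delta|}_0+\av{|\Delta|}_1,\label{eq:KL}\\
\max\big(d_{TV},|\Phi(1)-\Phi(0)|\big)\le\int_0^1\av{|\Delta|}_s\,ds,\qquad
\sqrt V\le\|\Delta\|_{L^2(\lambda)}+|\Phi(1)-\Phi(0)|.\label{eq:TVV}
\end{gather}
\end{lemma}

\begin{proof}
For $s\in[0,1]$, $\Phi(s)$ is finite by H\"older's inequality, and
\[
|\Cov(\nabla\Delta,\nabla Z^s)|=\big|\tfrac12(\Gamma_{\x'}-\Gamma_\x)+(s-\tfrac12)d_{\x,\x'}^2\big|\le\eta/2+2\eps^2 .
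\]
Proposition~\ref{prop:key} gives $\E\av{e^{\pm a\Delta}}_s\le\exp\{a(\eta/4+\eps^2)+a^2\eps^2/2\}$. Applying \eqref{eq:tail} to the probability $\E\av{\cdot}_s$ on $\Omega\times\T$ proves \eqref{eq:B}.

The same exponential bound shows that the convex function $\Phi$ is a.s.\ finite on all of $\R$. It is then smooth, with $\Phi'(s)=\av\Delta_s$ and $0\le\Phi''(s)\le\av{\Delta^2}_s$. Since $\log(Y^1/Y^0)=\Delta-\Phi(1)+\Phi(0)$, we have
\[
KL=\Phi(1)-\Phi(0)-\Phi'(0)\le\Phi'(1)-\Phi'(0),
\]
which gives both parts of \eqref{eq:KL}. The bounds \eqref{eq:TVV} follow from the formulas for $\Phi'$ and for the log-ratio, together with $\partial_sY^s=Y^s(\Delta-\av\Delta_s)$.
\end{proof}

\section{Sharp continuity rates for logistic Gaussian random measure fields}\label{sec:cty}

\subsection{Mean power continuity of the Spatial Logistic Gaussian Process}

\begin{theorem}[Mean power continuity with universal constants]\label{th:universal}
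For every SLGP, all $\x,\x'\in D$, each of the four dissimilarities $\DD$ and all $p\ge2$,
\begin{equation}\label{eq:universal}
\|\DD\|_p\le4\eps\sqrt p+\eta/4 .
\end{equation}
If $\eta=0$, then also
\begin{equation}\label{eq:exact}
\E[d_H^2]\le1-e^{-\eps^2/8},\qquad\E[KL]\le\eps^2/2 .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\eps,\eta<\infty$. Let $R=4\eps\sqrt p+\eta/4$. By \eqref{eq:B}, \eqref{eq:KL} and the inequalities of Minkowski and Jensen, $\|KL\|_{p/2}\le\min(B^2,2B)$. If $\eps\le1$ then $B\le R$. If $\eps>1$ then $2B\le2\eps\eta\sqrt p+16\eps^2p\le R^2$. This proves \eqref{eq:universal} for $\sqrt{KL}$, and hence for $d_H$ and $d_{TV}$.

Next, $\E\|\Delta\|_{L^2(\lambda)}^p\le\int\E|\Delta_t|^pd\lambda(t)\le(\eps\sqrt p)^p$. Combining \eqref{eq:TVV}, Proposition~\ref{prop:SF} and \eqref{eq:tail},
\[
\|\sqrt V\|_p\le\eps\sqrt p+\eta/4+\tfrac\pi2\eps\sqrt{2p}\le R .
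\]

Now let $\eta=0$ and $s\in(0,1)$. With $\Delta'$ a copy of $\Delta$ independent of $Z$, put $\tilde Z=Z^s+\sqrt{s(1-s)}\,\Delta'$. Integrating first over $\Delta'$ gives
\begin{equation}\label{eq:noise}
\E\,e^{F(\tilde Z)-\Phi(s)}\le e^{s(1-s)\eps^2/2}.
\end{equation}
The variogram of $Z^s$ is $(1-s)\Gamma_\x+s\Gamma_{\x'}-s(1-s)d_{\x,\x'}^2$, so $\tilde Z$, $Z^0$ and $Z^1$ share the same variogram. By Proposition~\ref{prop:SF}, both $F(\tilde Z)-\Phi(0)$ and $F(\tilde Z)-\Phi(1)$ are centred. Consider the non-negative variable $J(s)=(1-s)\Phi(0)+s\Phi(1)-\Phi(s)$. By \eqref{eq:noise} and Jensen's inequality,
\[
\E J(s)=\E[F(\tilde Z)-\Phi(s)]\le s(1-s)\eps^2/2 .
\]
Since $1-d_H^2=e^{-J(1/2)}$ and $KL=\lim_{s\downarrow0}J(s)/s$, Jensen's inequality and Fatou's lemma give \eqref{eq:exact}.
\end{proof}

Moments of order below $2$ are bounded by the case $p=2$. The theorem assumes neither continuity in $t$ nor bounded variance. When the variograms are bounded, $\eta$ is controlled by $\eps$.

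\begin{condition}\label{con:bounded}
$\sigma^2:=\sup_{\x,t,u}\Gamma_\x(t,u)<\infty$.
\end{condition}

Indeed $|\sqrt{\Gamma_{\x'}}-\sqrt{\Gamma_\x}|\le d_{\x,\x'}\le2\eps$, so Condition~\ref{con:bounded} gives $\eta\le4\sigma\eps$ and
\begin{equation}\label{eq:sigma}
\|\DD\|_p\le(4\sqrt p+\sigma)\,\eps .
\end{equation}
On a bounded response domain of any dimension, Condition~\ref{con:holder} implies Condition~\ref{con:bounded} and $\eps^2\le Ch^{\alpha_1}$. So \eqref{eq:sigma} already gives the exponents announced in the introduction. Regularity in $t$ can only improve the constant, and the next theorem says by how much.

\begin{theorem}[Optimal bound under the H\"older condition]\label{th:minimax}
Let $D\subset\R^n$ and $\T=[0,1]$ with Lebesgue measure. Let $\mathcal K$ be the set of kernels satisfying Condition~\ref{con:holder} with given $C>0$ and $\alpha_1,\alpha_2\in(0,2]$. For $\gamma>0$ and $h=\|\x-\x'\|_\infty$, put
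\[
p=\max(\gamma,2),\qquad\Lambda=\frac{\log(1+\alpha_2C)}{\alpha_2},\qquad r=\sqrt{Ch^{\alpha_1}(p+\Lambda)} .
\]
Then $\E[\DD^\gamma]\le(5r)^\gamma$ for each $\DD$ and all $k\in\mathcal K$. Conversely, there is an absolute constant $c>0$ such that, whenever $h\le1$ and $r\le1$,
\[
\sup_{k\in\mathcal K}\E[\DD^\gamma]\ge c\,(cr)^\gamma\quad\text{for each }\DD .
\]
\end{theorem}

\noindent\emph{Main elements for proving Theorem~\ref{th:minimax}.}
Averaging over an interval of length $e^{-\Lambda}$ gives $\|Y^s_t\|_2\le e^{2\Lambda}$. Against a Gaussian tail, this factor costs only a shift of order $\sqrt\Lambda$. For the converse, we place the same random bumps on both halves of $[0,1]$ and slightly increase their amplitude on one half. The full proof is in Appendix~\ref{app}.

\medskip
For an individual kernel, the exact order is given by an average in place of the supremum defining $\eps$. For $j=1,2$, let
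\[
\rho_j(\x,\x')=\Big(\iint d_{\x,\x'}(t,u)^j\,d\lambda(t)\,d\lambda(u)\Big)^{1/j}.
\]
Like the SLGP itself, these pseudo-metrics are unchanged when a function of $\x$ alone is added to $Z$.

\begin{theorem}[Two-sided bounds for each kernel]\label{th:twosided}
Assume Condition~\ref{con:bounded} and let $\gamma>0$. Put $\rho=\rho_1$ if $\DD=d_{TV}$, and $\rho=\rho_2$ if $\DD\in\{d_H,\sqrt{KL},\sqrt V\}$. There are $c,K>0$, depending only on $\sigma$ and $\gamma$, such that for all $\x,\x'\in D$,
\[
c\,\rho(\x,\x')^\gamma\le\E[\DD^\gamma]\le K\rho(\x,\x')^\gamma .
\]
Thus, for any modulus $m$, the rate $\E[\DD^\gamma]=O(m(\x,\x')^\gamma)$ holds if and only if $\rho=O(m)$.
\end{theorem}

\noindent\emph{Main elements for proving Theorem~\ref{th:twosided}.}
The upper bounds use H\"older's inequality, in the spirit of \cite{ST,LST}. For the lower bounds, the cross-ratio $Y_{\x',t}Y_{\x,u}/(Y_{\x,t}Y_{\x',u})=e^{\Delta_t-\Delta_u}$ eliminates both normalising constants. The full proof is in Appendix~\ref{app}.

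\begin{remark}[The exponent in total variation]
Take $Z_{x,t}=g\,xt$ on $[0,1]^2$, with $g$ standard normal. Condition~\ref{con:holder} holds with $\alpha_1=\alpha_2=2$, and $\rho_1=h/3$. Hence $\E[d_{TV}^\gamma]\ge ch^\gamma$, which contradicts the total variation bound in \eqref{eq:GG} for $\delta<\gamma$. The exponents for $d_{TV}$ and $V$ appear to have been interchanged there.
\end{remark}

\subsection{Almost sure continuity of the Spatial Logistic Gaussian Process}

The growth in $\sqrt p$ in \eqref{eq:universal} means that the SLGP has sub-Gaussian increments. Classical chaining therefore applies directly to the densities, without passing through a supremum over $\T$.

\begin{corollary}\label{cor:as}
Let $D\subset\R^n$ be compact, and suppose that $\eps+\eta\le Ah^{\alpha/2}$ for all $\x,\x'$, where $A,\alpha>0$. Then $\x\mapsto Y_{\x,\cdot}$ has a Hellinger-continuous modification such that, for all $p\ge2$,
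\[
\Big\|\sup_{\x\ne\x'}\frac{d_H(Y_{\x,\cdot},Y_{\x',\cdot})}{h^{\alpha/2}\sqrt{\log(e+1/h)}}\Big\|_p\le KA\sqrt p ,
\]
where $K$ depends only on $D$ and $\alpha$.
\end{corollary}

\begin{proof}
After rescaling, $D$ has diameter at most $1$. Choose increasing $2^{-j}$-nets $D_j\subset D$ with $|D_j|\le2^{n(j+1)}$, for $j\ge0$. Let $M_j$ be the largest value of $d_H$ over pairs of points of $D_j$ at distance at most $3\cdot2^{-j}$, and put $M_j'=2^{j\alpha/2}M_j/(A\sqrt{j+1})$. For $z\ge2$ and $q=(j+1)z^2$, summing \eqref{eq:universal} to the power $q$ over these pairs gives $\|M'_j\|_q\le K_0z$, with $K_0=K_0(n,\alpha)$. Hence $P(M'_j>eK_0z)\le e^{-(j+1)z^2}$. Summing over $j$ shows that $M=\sup_jM'_j$ satisfies $\|M\|_p\le K\sqrt p$.

Let $\x,\x'\in\bigcup_iD_i$ with $2^{-j-1}<h\le2^{-j}$. Passing through their nearest points in $D_j,D_{j+1},\dots$ gives
\[
d_H\le M_j+2\sum_{i>j}M_i\le KAM\,2^{-j\alpha/2}\sqrt{j+1}.
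\]
The set of densities is complete for $d_H$, so the field extends from $\bigcup_iD_i$ to $D$ with the same modulus. By \eqref{eq:universal}, the extension is a modification of $Y$.
\end{proof}

The corollary applies under Condition~\ref{con:holder} with $\alpha=\alpha_1$. The logarithm cannot be removed, as L\'evy's modulus of continuity shows for $Z_{x,t}=t\,W_x$ on $[0,1]^2$, with $W$ a Brownian motion.

\section{Applications to usual covariance kernels}\label{sec:app}

\subsection{Stationary kernels}

Suppose that $k([\x,t],[\x',t'])=k_0(\x-\x',t-t')$. Then $\eta=0$, and \eqref{eq:exact} gives
\[
\E[KL]\le k_0(0,0)-k_0(\x-\x',0),\qquad\E[d_H^2]\le\tfrac14\big(k_0(0,0)-k_0(\x-\x',0)\big).
\]
Neither these bounds nor \eqref{eq:universal} depend on the length-scale, smoothness or dimension of the response. They cover the Mat\'ern kernels used in \cite{GG} and, given the frequencies, their sine-cosine Random Fourier Feature approximations.

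\subsection{Rough kernels and exact constants}

When the spatial increments decorrelate along $\T$, the rescaled dissimilarities have deterministic limits.

\begin{proposition}\label{prop:limit}
Assume Condition~\ref{con:bounded} and fix $\x$. Let $\x'$ run through a sequence along which $\Var\Delta_t=\eps^2$ for all $t$, $0<\eps\to0$, and $\Cov(\Delta_t,\Delta_u)/\eps^2\to0$ for $\lambda\otimes\lambda$-almost every $(t,u)$. Then, in $L^p(P)$ for every $p<\infty$,
\[
\frac{d_H^2}{\eps^2}\to\frac18,\qquad\frac{d_{TV}}{\eps}\to\frac1{\sqrt{2\pi}},\qquad\frac{KL}{\eps^2}\to\frac12,\qquad\frac V{\eps^2}\to1 .
\]
\end{proposition}

\begin{proof}
Put $\xi=\Delta/\eps$, and let $\varphi(y)$ be one of $y$, $y^2-1$ and $|y|-\sqrt{2/\pi}$. For bounded deterministic $f$, the centred variable $\int f\varphi(\xi)\,d\lambda$ has variance tending to $0$, by dominated convergence. Finite sums of bounded products $a(\omega)f(t)$ are dense in $L^2(P\otimes\lambda)$, and $\varphi(\xi)$ is bounded in that space. Hence $\int X\varphi(\xi)\,d\lambda\to0$ in $L^1(P)$ for every $X\in L^2(P\otimes\lambda)$. We take $X=1$ and $X=Y_{\x,\cdot}$, the latter being allowed by \eqref{eq:Ymoments} below. This gives, in probability,
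\[
\av\xi_0\to0,\qquad\av{\xi^2}_0\to1,\qquad\av{|\xi|}_0\to\sqrt{2/\pi},\qquad\int\xi^2d\lambda\to1 .
\]
By Cauchy--Schwarz, $\E\av{e^{4|\xi|}}_0$ stays bounded, which controls the Taylor remainders below. First,
\[
\Phi(1)-\Phi(0)=\log\av{e^{\eps\xi}}_0=\eps\av\xi_0+\tfrac12\eps^2\big(\av{\xi^2}_0-\av\xi_0^2\big)+O_P(\eps^3).
\]
Therefore $KL/\eps^2\to1/2$ in probability, and $\log(Y^1/Y^0)=\eps(\xi-m)$ with $m=o_P(1)$ not depending on $t$. The other three limits in probability follow by expanding
\[
2d_{TV}=\av{|e^{\eps(\xi-m)}-1|}_0,\qquad2d_H^2=\av{(e^{\eps(\xi-m)/2}-1)^2}_0,\qquad V=\eps^2\!\int(\xi-m)^2d\lambda .
\]
All moments of $\DD/\eps$ are bounded by \eqref{eq:sigma}, so the limits hold in every $L^p$.
\end{proof}

Consider the two kernels on $[0,1]^2$ whose rates are simulated in \cite{GG}. For the exponential kernel $e^{-\|y-y'\|_2}$ we have $\eps^2=2(1-e^{-h})$, and for $t\ne u$,
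\[
\Cov(\Delta_t,\Delta_u)=2\big(e^{-|t-u|}-e^{-\sqrt{h^2+(t-u)^2}}\big)=O(h^2).
\]
Proposition~\ref{prop:limit} applies, and for every $\gamma>0$, as $h\to0$,
\[
\E[d_H^\gamma]\sim(h/4)^{\gamma/2},\qquad\E[d_{TV}^\gamma]\sim(h/\pi)^{\gamma/2},\qquad\E[KL^\gamma]\sim h^\gamma,\qquad\E[V^\gamma]\sim(2h)^\gamma .
\]
In particular, the constants $1/8$ and $1/2$ in \eqref{eq:exact} cannot be lowered. For the Gaussian kernel $e^{-\|y-y'\|_2^2/2}$ we have $d_{x,x'}^2(t,u)=4(1-e^{-h^2/2})(1-e^{-(t-u)^2/2})$. By Theorem~\ref{th:twosided}, $\E[\DD^\gamma]$ is then of exact order $h^\gamma$ for all four dissimilarities.

\section{Conclusion and discussions}

The mean power regularity of an SLGP is controlled by the variance of the spatial increment and by the change in the variogram along the response space. Under spatial stationarity the second effect vanishes and the constants are universal. Without stationarity, its worst-case size under Condition~\ref{con:holder} is given by $\Lambda$, which grows only logarithmically in $C$. For a fixed kernel with bounded variograms, $\rho_1$ and $\rho_2$ give the exact rates.

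We have not optimised the numerical constants in \eqref{eq:universal} or in Theorem~\ref{th:minimax}, and the latter is proved for a scalar response only. All our statements concern the prior. How the constants evolve under conditioning on a growing sample remains to be studied.

\appendix
\section{Appendix: Details of the proofs in Section~\ref{sec:cty}}\label{app}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
We may assume $h>0$. Put $\eps_0=\sqrt{Ch^{\alpha_1}}$. For $k\in\mathcal K$ we have $\eps\le\eps_0$ and $\eta\le C$, so Lemma~\ref{lem:segment} applies.

\emph{Upper bound.} Fix $s,t\in[0,1]$ and an interval $I\subset[0,1]$ of length $\ell=e^{-\Lambda}$ containing $t$. By Jensen's inequality,
\[
Y^s_t\le\frac{e^{Z^s_t}}{\int_Ie^{Z^s_u}du}\le\frac1\ell\exp\Big\{\frac1\ell\int_I(Z^s_t-Z^s_u)\,du\Big\}.
\]
Since $Z^s$ is a convex combination of two slices, the exponent is a centred Gaussian variable with variance at most $C\ell^{\alpha_2}=C/(1+\alpha_2C)\le\Lambda$. Hence $\|Y^s_t\|_2\le e^{2\Lambda}$. By Cauchy--Schwarz,
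\[
\E\av{\mathbf 1_{|\Delta|>\eps_0z}}_s\le\int_0^1\|Y_t^s\|_2\,P(|\Delta_t|>\eps_0z)^{1/2}dt\le e^{2\Lambda-z^2/4}.
\]
For $z=\sqrt{8\Lambda}+\sqrt2\,y$ this is at most $e^{-y^2/2}$. Thus \eqref{eq:tail} gives $(\E\av{|\Delta|^p}_s)^{1/p}\le\eps_0(\sqrt{8\Lambda}+2\sqrt p)$. By \eqref{eq:KL} and \eqref{eq:TVV}, each dissimilarity satisfies
\[
\E[\DD^\gamma]^{1/\gamma}\le\|\DD\|_p\le\eps_0(\sqrt{8\Lambda}+3\sqrt p)\le\sqrt{17}\,r\le5r .
\]

\emph{A family of kernels.} The construction is a continuous version of Derrida's random energy model \cite{Der}. Let $\psi(u)=\max(0,\min(1,3u,3-3u))$ for $u\in\R$. For an integer $N\ge1$ and independent standard normal variables $g_0,\dots,g_{N-1}$, put $G(u)=\sum_jg_j\psi(Nu-j)$. Let $\tau=\eps_0/18$, $\beta\ge0$ and $\chi(\y)=\min(1,\|\y-\x\|_\infty/h)$, and define
\[
Z_{\y,t}=\beta\,[G(2t)+G(2t-1)]+\tau\chi(\y)\,G(2t).
\]
As maps from $[0,1]$ to $L^2(P)$, both $G(2t)$ and $G(2t)+G(2t-1)$ have norm at most $1$ and are $6N$-Lipschitz. Their increments therefore have norm at most $6(N|t-t'|)^{\alpha_2/2}$. Also $|\chi(\y)-\chi(\y')|\le(\|\y-\y'\|_\infty/h)^{\alpha_1/2}$. Consequently
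\[
\|Z_{\y,t}-Z_{\y',t'}\|_2\le6(\beta+\tau)N^{\alpha_2/2}|t-t'|^{\alpha_2/2}+\tfrac1{18}\sqrt C\,\|\y-\y'\|_\infty^{\alpha_1/2},
\]
and the kernel of $Z$ belongs to $\mathcal K$ provided that
\begin{equation}\label{eq:admissible}
18\max(\beta,\tau)\,N^{\alpha_2/2}\le\sqrt C .
\end{equation}

Let $f(a)=\log\int_0^1e^{aG(u)}du$ and $L=f(\beta+\tau)-f(\beta)$. The interval $[0,1/2]$ has mass $1/2$ under $Y_{\x,\cdot}$ and mass $e^L/(1+e^L)$ under $Y_{\x',\cdot}$. On $[1/2,1]$, the ratio $Y_{\x,t}/Y_{\x',t}$ equals $(1+e^L)/2\ge e^{L/2}$. So when $L\ge0$,
\begin{equation}\label{eq:L}
\sqrt{KL}\ge\sqrt2\,d_H\ge d_{TV}\ge\tfrac12\tanh(L/2),\qquad V\ge L^2/8 .
\end{equation}

\emph{First choice of parameters.} Take $N=1$ and $\beta=0$. Then \eqref{eq:admissible} holds because $h\le1$. Jensen's inequality gives $L\ge\tau\int_0^1G=2\tau g_0/3$. Hence $L\ge\eps_0\sqrt p/27$ on the event $\{g_0\ge\sqrt p\}$, whose probability is at least $(2\pi)^{-1/2}e^{-(\sqrt p+1)^2/2}\ge e^{-2p}$.

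\emph{Second choice of parameters.} Take $\beta=\sqrt\Lambda/18$ and $N=\lceil e^{\beta^2/4}\rceil$. Since $N\,P(g_0\ge\beta/2)\to\infty$ as $\beta\to\infty$, there is an absolute $\Lambda_0\ge1$ such that $\Lambda\ge\Lambda_0$ implies
\[
N\le e^{\Lambda/2},\qquad\log(3N)\le3\beta^2/8,\qquad P(\max\nolimits_jg_j\ge\beta/2)\ge1/2 .
\]
Assume $\Lambda\ge\Lambda_0$. Then $\tau\le\beta$, because $\eps_0\le r\le1$. Moreover
\[
18^2\beta^2N^{\alpha_2}\le\Lambda e^{\alpha_2\Lambda/2}\le\frac{e^{\alpha_2\Lambda}-1}{\alpha_2}=C,
\]
so \eqref{eq:admissible} holds. The function $G$ equals $g_j$ on an interval of length $1/(3N)$. On the event $\{\max_jg_j\ge\beta/2\}$ we thus have $f(\beta)\ge\beta^2/2-\log(3N)\ge\beta^2/8$. As $f$ is convex and $f(0)=0$, on this event
\[
L\ge\tau f(\beta)/\beta\ge\tau\beta/8=\eps_0\sqrt\Lambda/2592 .
\]

\emph{Conclusion.} Use the first choice if $\Lambda\le\Lambda_0p$, and the second otherwise. In both cases $L\ge c_1r$ with probability at least $e^{-2p}\ge e^{-4}e^{-2\gamma}$, where $c_1>0$ is absolute. Since $r\le1$, \eqref{eq:L} gives $\DD\ge c_2r$ on that event, with $c_2>0$ absolute. The lower bound follows.
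\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:twosided}]
Below, $c$ and $K$ depend only on $\sigma$ and on the order of the moments involved. Replace $Z_{\x,t}$ by $\int(Z_{\x,t}-Z_{\x,u})\,d\lambda(u)$, which is a well-defined centred GP under Condition~\ref{con:bounded}. This changes none of $Y$, $\Gamma_\x$ and $d_{\x,\x'}$. Now $\int Z_{\x,t}\,d\lambda(t)=0$ and $\Var Z_{\x,t}\le\sigma^2$, so $\eps$ and $\eta$ are finite. Also $\|\Delta_t\|_2\le\int d_{\x,\x'}(t,u)\,d\lambda(u)$, whence $\int\|\Delta_t\|_2^j\,d\lambda(t)\le\rho_j^j$ for $j=1,2$.

Jensen's inequality gives $\Phi(s)\ge0$, so $Y_t^s\le e^{Z^s_t}$. In addition, $1/Y_t^s=\int e^{Z^s_u-Z^s_t}d\lambda(u)$. Thus, for $s\in[0,1]$ and $q\ge1$,
\begin{equation}\label{eq:Ymoments}
\|Y_t^s\|_q\le e^{q\sigma^2/2},\qquad\|1/Y^s_t\|_q\le e^{q\sigma^2/2}.
\end{equation}

\emph{Upper bounds.} For $j=1,2$ and $q\ge1$, the inequalities of Minkowski and Cauchy--Schwarz give
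\[
\big\|\av{|\Delta|^j}_s\big\|_q\le\int\|Y^s_t\|_{2q}\,\|\Delta_t\|_{2jq}^j\,d\lambda(t)\le K\rho_j^j .
\]
Likewise $\|\int\Delta^2d\lambda\|_q\le K\rho_2^2$. Since $\rho_1\le\rho_2$, the bounds \eqref{eq:KL} and \eqref{eq:TVV} yield $\|\DD\|_q\le K\rho$ for every $q\ge2$. This proves the upper bound for all $\gamma>0$.

\emph{Lower bounds.} Let $j\in\{1,2\}$, $f=Y_{\x,\cdot}^{1/j}$ and $f'=Y_{\x',\cdot}^{1/j}$. These are unit vectors of $L^j(\lambda)$. Define
\[
H(t,u)=f'(t)f(u)-f(t)f'(u)=(f'-f)(t)\,f(u)-f(t)\,(f'-f)(u).
\]
The second expression shows that $\|H\|_{L^j(\lambda\otimes\lambda)}\le2\|f-f'\|_{L^j(\lambda)}$. The first equals $f(t)f'(u)(e^{\nabla\Delta/j}-1)$. Using $|e^y-1|\ge|y|e^{-|y|}$, we obtain
\[
|H(t,u)|^j\ge\tfrac14\,Q\,|\nabla\Delta|^j,\qquad Q=Y_{\x,t}\,Y_{\x',u}\,e^{-|\nabla\Delta|}.
\]
By \eqref{eq:Ymoments}, H\"older's inequality and $d_{\x,\x'}\le2\sigma$, we have $\E[1/Q]\le K$. Cauchy--Schwarz then gives
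\[
\E\big[Q|\nabla\Delta|^j\big]\ge\frac{(\E|\nabla\Delta|^{j/2})^2}{\E[1/Q]}\ge c\,d_{\x,\x'}(t,u)^j .
\]
Integrating in $(t,u)$, we get $\E[d_{TV}]\ge c\rho_1$ from $j=1$, and $\E[KL]\ge2\E[d_H^2]\ge c\rho_2^2$ from $j=2$. The log-ratio differs from $\Delta$ by a constant, so $V\ge\frac12\iint(\Delta_t-\Delta_u)^2d\lambda\,d\lambda$ and $\E[V]\ge\rho_2^2/2$.

In all four cases we have shown that $\|\DD\|_2\ge c\rho$ and $\|\DD\|_4\le K\rho$. The Paley--Zygmund inequality applied to $\DD^2$ gives $P(\DD\ge c\rho/2)\ge c'$, with $c'>0$ depending only on $\sigma$. This proves the lower bound for every $\gamma>0$.
\end{proof}

\end{document}
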